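# GENERIC UNIQUENESS OF THE FIBER SAMPLED CANONICAL POLYADIC DECOMPOSITION BEYOND FULL COLUMN RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Canonical Polyadic Decomposition (CPD) of a generic complex $I\times J\times K$ tensor of which only $F$ fibers of length $K\ge3$ are observed. The positions of these fibers form a bipartite graph. We assume that it is connected and denote by $\sigma$ its strength, the fractional number of edge-disjoint spanning trees. The $R$ rank-1 terms cannot be recovered if $R$ exceeds $R_0=\min\{K\sigma,\ KF/(I+J+K-2)\}$. We prove that, for every connected pattern, they are uniquely determined if $R\le(1-\frac2K)(1-\frac3{2\sigma})R_0$, and that losses of order $1/K$ and $1/\sigma$ are unavoidable. No factor matrix needs to have full column rank, and no $2\times2\times K$ subtensor needs to be observed. The loss in $1/\sigma$ disappears for two classes of patterns. If one part of the pattern is sufficiently dense, then $R\le(K-2)\sigma$ suffices. If $R\ge K-1$ and no horizontal or lateral slice holds more than $F/((R+1)K^2)$ observed fibers, then $R\le(K-4)\sigma$ suffices, however sparse the pattern is. The results concern uniqueness and do not provide an algorithm.

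**Key words.** tensors, polyadic decomposition, fiber sampling, generic uniqueness, spanning trees

**AMS subject classifications.** 15A69, 15A83, 14N07, 05C40

## 1. Introduction

Tensor data are often acquired one fiber at a time, so that a failed or skipped measurement removes a whole fiber. One then wants to know how many rank-1 terms the remaining fibers determine.

Sørensen and De Lathauwer [15] gave a deterministic uniqueness condition and an eigenvalue algorithm for this problem. Their main result, [15, Theorem 3.6], needs the third factor matrix $\mathbf C$ to have full column rank, so that $R\le K$. It also needs at least $\binom R2$ fully observed $2\times2\times K$ subtensors. The journal version [16] adds generic conditions. For $R\le K$ the generic question is settled, up to one value of $R$, by a known argument that we recall in Proposition 2.4.

Less is known for $R>K$. Kanatsoulis, Fu, Sidiropoulos and Akçakaya [10, Theorem 4] cover this range when every row and column lies in a fully observed grid, the grids overlap, and each grid is large enough to have a unique CPD by itself. Completion from general sets of entries is studied in [2, 6], and from uniformly random entries in [9]. For fully observed tensors, generic uniqueness is known up to ranks close to the parameter count [3, 17], and we claim no improvement in that case.

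Our first contribution is a uniqueness bound for every connected fiber pattern and every $K\ge3$ (Corollary 3.8). For generic factors it matches the necessary bound $R_0$ up to the factor $(1-\frac2K)(1-\frac3{2\sigma})$. It is therefore asymptotically exact as $K,\sigma\to\infty$, uniformly in the pattern.

Our second contribution is to show that the strength alone determines the number of frontal slices that is needed, up to a small additive constant, for two classes of patterns (Corollary 3.9). At least $R/\sigma$ slices are always necessary. Two more suffice if the pattern contains one grid of side $2\sigma+\sqrt R+3$. Four more suffice without any grid if $R\le F-I-J+1$ and no row or column holds more than a fraction $1/((R+1)K^2)$ of the observed fibers. Both contributions follow from Theorem 3.7. Unlike the condition in [15], ours apply to generic factors only, and they come with no algorithm.

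The proofs use the stationarity principle of Ådlandsvik [1], Nenashev [14] and Taveira Blomenhofer and Casarotti [17]: intersections of generic tangent spaces grow strictly with the number of terms until they become invariant. The bound in [17] requires an irreducible representation, which an incomplete pattern does not provide, and it loses $I+J+K-2$ in the rank. We apply the principle separately at each row and column of the pattern, and we show that stationarity there forces the tangent spaces to fill all of its fibers. Differentiating a relation between tangent spaces, as we do for this purpose, is a classical device [4, 5]. The passage from local to global uniqueness is a theorem of Massarenti and Mella [11].

Section 2 collects the prerequisites. Section 3 derives the necessary and the sufficient conditions. Section 4 illustrates them and discusses their sharpness.

**Notation.** The symbols $\circ$ and $*$ denote the outer and the entrywise product. For a subset $S$ of a finite set $E$, $\mathbf 1_S$ is its indicator vector. We write $\mathbf 1=\mathbf 1_E$ and $\mathbf e_f=\mathbf 1_{\{f\}}$. Vectors and matrices with rows indexed by $S$ are extended by zero to $E$. A property is generic if it holds outside a proper algebraic subset.

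## 2. Algebraic prerequisites

### 2.1. CPD with missing fibers

Let $\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r\in\mathbb C^{I\times J\times K}$, with factor matrices $\mathbf A,\mathbf B,\mathbf C$. The *sampling graph* $G=(V,E)$ has the $n=I+J$ row and column indices as vertices. It has the edge $ij$ if the fiber $\mathbf x_{ij\bullet}$ is observed. We put
$$F=|E|,\qquad \beta=F-n+1 .$$
The set of edges at a vertex $v$ is $E_v$, its size is $d_v$, and $\Delta=\max_v d_v$. The observed data form the matrix
$$\mathbf Y=\sum_{r=1}^R\mathbf w_r\mathbf c_r^T\in\mathbb C^{E\times K},\qquad(\mathbf w_r)_{ij}=a_{ir}b_{jr}.$$

We call the rank $R$ *recoverable* if, for generic $\mathbf A,\mathbf B,\mathbf C$, every sum of at most $R$ rank-1 tensors that agrees with $\mathcal X$ on the observed fibers consists of the same $R$ terms. In that case $\mathcal X$ has rank $R$, its CPD is unique, and the CPD is determined by $\mathbf Y$.

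Even for $R=1$ this requires $G$ to be connected, which we assume unless stated otherwise. Conversely, on a connected graph a matrix $\mathbf w_r\mathbf c_r^T$ without zero entries determines $\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$ [15, Lemma 3.4].

### 2.2. Strength of the sampling graph

For $D\subseteq E$, let $\rho(D)+1$ be the number of components of $G-D$. The *strength* of $G$ is
$$\sigma=\min_{\rho(D)>0}\frac{|D|}{\rho(D)}\ \le\ \frac F{n-1}.$$
It is computable in polynomial time [7], and $\lfloor\sigma\rfloor$ is the maximal number of edge-disjoint spanning trees [13, 18]. If $G$ is $\lambda$-edge-connected, then $\sigma\ge\lambda/2$. If $G$ is edge-transitive, then $\sigma=F/(n-1)$. Indeed, every spanning tree has at least $\rho(D)$ edges in $D$, and one can average over the automorphisms.

Let $U$ be the span of the vectors $\mathbf 1_{E_v}$, and let $U_D$ consist of the vectors in $U$ that are supported on $D$. The vectors in $U$ have entries $p_i-p_j$ for a function $p$ on $V$. Such a vector lies in $U_D$ exactly when $p$ is constant on the components of $G-D$. Hence
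$$\mathbf 1\in U,\qquad\dim U=n-1,\qquad\dim U_D=\rho(D).$$

### 2.3. Tangent spaces and uniqueness

The matrices $\mathbf w\mathbf c^T$, with $w_{ij}=a_ib_j\ne0$ and $\mathbf c\neq\mathbf 0$, form one orbit under rescaling of $\mathbf a,\mathbf b$ and invertible linear maps of $\mathbf c$. Its tangent space is
$$T(\mathbf w,\mathbf c)=\{(\mathbf x*\mathbf w)\mathbf c^T+\mathbf w\mathbf g^T:\ \mathbf x\in U,\ \mathbf g\in\mathbb C^K\}.$$
The parametrization by $(\mathbf x,\mathbf g)$ has kernel spanned by $(\mathbf 1,-\mathbf c)$, so the dimension is $n+K-2$. The closure of the orbit is the cone over an irreducible variety $\mathcal M\subseteq\mathbb P^{FK-1}$. It is nondegenerate, that is, it lies in no hyperplane, because its coordinates are distinct monomials.

We use two published results.

**Lemma 2.1** (trisecant lemma [4, Proposition 2.6]). *The span of $R$ generic points of an irreducible nondegenerate complex projective variety of codimension at least $R$ meets the variety only in these points.*

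**Theorem 2.2** ([11, Theorem 1.5]). *Let $\mathcal M\subset\mathbb P^N$ be irreducible and nondegenerate of dimension $m$, with generically finite Gauss map. Suppose that $(R+1)m+R\le N$ and that its $(R+1)$-th secant variety has dimension $(R+1)m+R$. Then a generic point of its $R$-th secant variety lies in only one $(R-1)$-plane spanned by $R$ points of $\mathcal M$.*

**Corollary 2.3.** *Let $n\ge3$ and $K\ge2$. If the sum of $R+1$ generic spaces $T(\mathbf w_r,\mathbf c_r)$ is direct, then $R$ is recoverable.*

*Proof.* The vectors $\mathbf z$ with $\mathbf z\mathbf h^T\in T(\mathbf w,\mathbf c)$ for all $\mathbf h$ are the multiples of $\mathbf w$. Modulo the matrices $\mathbf w\mathbf g^T$, the tangent space is $((U*\mathbf w)/\mathbb C\mathbf w)\otimes\mathbf c\ne0$. It therefore determines both $\mathbf w$ and $\mathbf c$ up to scale, and the Gauss map is generically injective. The two dimension hypotheses of Theorem 2.2 follow from the directness of the sum and Terracini's lemma.

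The map that adds $R$ points of the cone is generically finite. So a generic $\mathbf Y$ is not the sum of a linearly dependent $R$-tuple, and in particular not of fewer than $R$ terms. By Theorem 2.2, all decompositions of $\mathbf Y$ span the same plane. Since $(R+1)(n+K-2)\le FK$, Lemma 2.1 applies, and they have the same terms. ∎

The following case is known; compare [8, 16].

**Proposition 2.4.** *Every $R\le\min\{K,\beta\}$ is recoverable.*

*Proof.* The vectors $\mathbf w$ define a nondegenerate variety of codimension $\beta$ in $\mathbb P^{F-1}$. The matrix $\mathbf Y$ has rank $R$, and its column space is spanned by $\mathbf w_1,\dots,\mathbf w_R$. By Lemma 2.1 this space determines the $\mathbf w_r$ up to scale. The $\mathbf c_r$ follow by linear algebra. ∎

### 2.4. Generic linear algebra

From now on, the entries of $\mathbf a_r,\mathbf b_r,\mathbf c_r$, $r=1,2,\dots$, are indeterminates. We write $z_{vr}$ for the entry of $\mathbf a_r$ or $\mathbf b_r$ at the vertex $v$. Let $\mathbb L$ be the field of rational functions in all these variables, and let $\mathbb L_s$ be the subfield generated by the first $s$ terms. All spaces, including $U$ and $U_D$, are taken over $\mathbb L$. Dimensions over $\mathbb L$ equal dimensions at generic complex factors.

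A subspace is *defined over* a subfield if its reduced row echelon basis has entries in that subfield. Permutations of the terms act as automorphisms of $\mathbb L$, and we refer to their use as *symmetry*.

Put $T_s=\sum_{r\le s}T(\mathbf w_r,\mathbf c_r)$. A *relation of length $s$* is a family $(\mathbf x_r,\mathbf g_r)\in U\times\mathbb L^K$ with
$$\sum_{r=1}^s\big[(\mathbf x_r*\mathbf w_r)\mathbf c_r^T+\mathbf w_r\mathbf g_r^T\big]=\mathbf 0.\tag{2.1}$$
It is *trivial* if every bracket vanishes. It *moves $\mathbf C$* if $\mathbf g_r\notin\mathbb L\mathbf c_r$ for some $r$.

The following derivations of $\mathbb L$ are applied entrywise.

- $\partial_{v,r}=z_{vr}\,\partial/\partial z_{vr}$, which satisfies $\partial_{v,r}\mathbf w_r=\mathbf 1_{E_v}*\mathbf w_r$, and $\partial_v=\sum_r\partial_{v,r}$.
- $\partial_{\mathbf M}$, for $\mathbf M\in\mathbb L^{K\times K}$, which annihilates every $z_{vr}$ and satisfies $\partial_{\mathbf M}\mathbf c_r=\mathbf M\mathbf c_r$ for all $r$.
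- $\delta_{\mathbf y,\mathbf h}=\sum_v\mu_v\partial_{v,1}+\sum_kh_k\,\partial/\partial c_{k1}$, for $\mathbf h\in\mathbb L^K$ and a chosen expression $\mathbf y=\sum_v\mu_v\mathbf 1_{E_v}\in U$. It sends $\mathbf w_1$ to $\mathbf y*\mathbf w_1$ and $\mathbf c_1$ to $\mathbf h$, and it annihilates the variables of the other terms.

The next lemma is the form of the stationarity principle [1, 14, 17] that we need.

**Lemma 2.5.** *Let $L_s\subseteq L_{s+1}\subseteq\cdots$ be subspaces of a coordinate space over $\mathbb L$. Suppose that each $L_t$ is defined over $\mathbb L_t$ and is stable under permutations of the terms $2,\dots,t$. If $L_s=L_{s+1}$, then $L_s$ is defined over $\mathbb L_1$. If, in addition, $L_s$ is stable under all $\partial_v$ and all $\partial_{\mathbf M}$ with $\mathbf M\in\mathbb C^{K\times K}$, then it is defined over $\mathbb C$.*

*Proof.* The entries of the echelon basis lie in $\mathbb L_s$ and are fixed by the transposition $(r,s+1)$ for $2\le r\le s$. So they do not involve term $r$.

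Under the additional hypothesis, the derivative of an echelon basis vector lies in $L_s$ and vanishes at all pivot positions. It is therefore zero. On $\mathbb L_1$ the derivations in question include nonzero multiples of all partial derivatives, so the entries are constant. ∎

## 3. Fiber sampled decompositions

### 3.1. Necessary conditions for CPD recovery

The following conditions are dimension counts; see [12] for counts of this kind in a general setting.

**Proposition 3.1.** *If $R$ is recoverable, then*
$$R\le R_0:=\min\Big\{K\sigma,\ \frac{KF}{n+K-2}\Big\}\qquad\text{and}\qquad R\le\beta+1.$$

*Proof.* The sum defining $T_R$ must be direct, since otherwise a generic $\mathbf Y$ has a positive-dimensional family of decompositions. Hence $R(n+K-2)\le KF$. The $R$ spaces $(U_D*\mathbf w_r)\mathbf c_r^T$ are independent in $\mathbb L^{D\times K}$, so $R\rho(D)\le K|D|$ for all $D$. Finally, $\mathbf w_r\mathbf c_1^T\in T(\mathbf w_r,\mathbf c_r)$. Thus $U*\mathbf w_1$ and $\mathbf w_2,\dots,\mathbf w_R$ are independent in $\mathbb L^E$, which gives $n-1+R-1\le F$. ∎

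### 3.2. Sufficient condition when one factor matrix is fixed

We first treat relations that do not move $\mathbf C$. The result is stated with some extra generality, which Section 3.3 will need. In Proposition 3.2 the graph need not be connected, and $K\ge1$ is arbitrary.

Fix a nonempty set $D\subseteq E$ and put
$$P_s=\sum_{r\le s}(U_D*\mathbf w_r)\mathbf c_r^T\subseteq\mathbb L^{D\times K}.$$
Let $\Lambda_s$ be the set of vectors $\mathbf g$, with entries in $\mathbb C(\mathbf c_1,\dots,\mathbf c_s)$, such that $\mathbf e_f\mathbf g^T\in P_s$ for all $f\in D$. Let $\Omega_s\subseteq P_s$ be the $\mathbb L$-span of these matrices $\mathbf e_f\mathbf g^T$. It may be zero. A *motion of length $s$* is a tuple $(\mathbf x_1,\dots,\mathbf x_s)\in U_D^s$ with
$$\sum_{r=1}^s(\mathbf x_r*\mathbf w_r)\mathbf c_r^T\in\Omega_s.\tag{3.1}$$
The spaces $P_s$ and $\Omega_s$ increase with $s$, are defined over $\mathbb L_s$, and are symmetric in the first $s$ terms.

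**Proposition 3.2.** *Let $R\ge K$. Suppose that every edge of $D$ lies in the support of some vector of some motion of length $R$. Then*
$$(K-2)|D|<(R-1)\dim U_D .$$

*Proof.*

**Differentiating a motion.** Let $\mathbf x=\mathbf x_1$ be the first vector of a motion of length $s$. Then $(\mathbf x*\mathbf w_1)\mathbf c_1^T$ lies in
$$\Omega_s+\sum_{r=2}^s(U_D*\mathbf w_r)\mathbf c_r^T\subseteq P_s .$$
For $\mathbf y\in U$, the space on the left is spanned by matrices that $\delta_{\mathbf y,\mathbf 0}$ annihilates, so it is stable under $\delta_{\mathbf y,\mathbf 0}$. We apply this derivation and use $\delta_{\mathbf y,\mathbf 0}\mathbf x\in U_D$ to obtain
$$(\mathbf y*\mathbf x*\mathbf w_1)\mathbf c_1^T\in P_s\qquad\text{for all }\mathbf y\in U.\tag{3.2}$$
For constant $\mathbf y\in U_D$, the matrix in (3.2) is also the derivative of $(\mathbf y*\mathbf w_1)\mathbf c_1^T$ under $\delta_{\mathbf x,\mathbf 0}$. The other terms of $P_s$ are spanned by matrices that this derivation annihilates. Hence
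$$\delta_{\mathbf x,\mathbf 0}P_s\subseteq P_s.\tag{3.3}$$

**A chain at each vertex.** Fix $v$ with $S=D\cap E_v\ne\emptyset$. Let $X_s\subseteq\mathbb L^S$ consist of the vectors $\mathbf 1_{E_v}*\mathbf x_1$, taken over all motions of length $s$. By hypothesis and symmetry, no coordinate in $S$ vanishes identically on $X_R$.

We check that $X_s$ is stable under the derivations in Lemma 2.5. For $u\in V$ and constant $\mathbf M$, consider the operators
$$\mathbf Z\mapsto\partial_u\mathbf Z-\operatorname{diag}(\mathbf 1_{E_u})\mathbf Z,\qquad\mathbf Z\mapsto\partial_{\mathbf M}\mathbf Z-\mathbf Z\mathbf M^T.\tag{3.4}$$
They send $(\mathbf x*\mathbf w_r)\mathbf c_r^T$ to $((\partial\mathbf x)*\mathbf w_r)\mathbf c_r^T$, where $\partial$ is $\partial_u$ or $\partial_{\mathbf M}$. So they preserve $P_s$. It follows that $\mathbf g\mapsto\partial_{\mathbf M}\mathbf g-\mathbf M\mathbf g$ preserves $\Lambda_s$, and that both operators preserve $\Omega_s$. Thus the derivative of a motion under $\partial_u$ or $\partial_{\mathbf M}$ is a motion.

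Since $1\le\dim X_s\le|S|$ for $s\ge R$, we have $X_s=X_{s+1}$ for some $s$ with
$$R\le s\le R+|S|-1 .$$
For this $s$, Lemma 2.5 shows that $X_s$ has a basis $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m\in\mathbb C^S$.

**Filling the fibers at $v$.** We claim that $\mathbb L^{S\times K}\subseteq P_s$. Put
$$\Theta=\{\boldsymbol\theta\in\mathbb C^S:\ (\boldsymbol\theta*\mathbf w_1)\mathbf c_1^T\in P_s\}.$$
By (3.2) with $\mathbf y=\mathbf 1_{E_v}$, the space $\Theta$ contains each $\boldsymbol\xi_l$. By (3.3), it is closed under entrywise multiplication by each $\boldsymbol\xi_l$. So it contains all polynomials without constant term in the $\boldsymbol\xi_l$.

Call two edges of $S$ equivalent if every $\boldsymbol\xi_l$ takes the same value on them. No edge is a common zero of the $\boldsymbol\xi_l$, so interpolation gives $\mathbf 1_Q\in\Theta$ for every equivalence class $Q$. By symmetry,
$$\mathbf Z_r:=(\mathbf 1_Q*\mathbf w_r)\mathbf c_r^T\in P_s\qquad(r\le s).$$

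Since $X_s$ is defined over $\mathbb C$, symmetry also shows that $\mathbf 1_{E_v}*\mathbf x_r\in X_s$ for every vector $\mathbf x_r$ of a motion of length $s$. Hence $\mathbf x_r$ takes a single value $\lambda_r$ on $Q$. Choose a motion with $\lambda_1\ne0$. Keeping only the rows $Q$ in (3.1) gives $\sum_r\lambda_r\mathbf Z_r\in\Omega_s$.

Let $f=uv\in Q$. The derivation $\partial_{u,1}$ preserves $\Omega_s$, and $E_u\cap Q=\{f\}$. Therefore
$$\lambda_1(\mathbf w_1)_f\,\mathbf e_f\mathbf c_1^T+\sum_r(\partial_{u,1}\lambda_r)\mathbf Z_r\in\Omega_s .$$
Thus $\mathbf e_f\mathbf c_1^T\in P_s$, and by symmetry $\mathbf e_f\mathbf c_r^T\in P_s$ for all $r\le s$. Since $s\ge K$, the $\mathbf c_r$ span $\mathbb L^K$. The claim follows.

**Counting.** Let $n_D$ be the number of vertices that meet $D$. The space $U_D$ lies in the span of the $n_D$ vectors $\mathbf 1_{D\cap E_v}$. Their sum over the rows equals their sum over the columns, so $\dim U_D<n_D$. Moreover,
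$$P_{t+1}\subseteq P_t+\operatorname{span}\{(\mathbf 1_{D\cap E_v}*\mathbf w_{t+1})\mathbf c_{t+1}^T\}_v .$$
By the claim, the matrix belonging to $v$ is already in $P_t$ once $t\ge R+|D\cap E_v|-1$. Also $P_t=\mathbb L^{D\times K}$ for large $t$. Summing the increments over $t\ge R$ gives
$$K|D|-\dim P_R\le\sum_{v:\,D\cap E_v\ne\emptyset}(|D\cap E_v|-1)=2|D|-n_D .$$
Together with $\dim P_R\le R\dim U_D$, this proves the proposition. ∎

**Corollary 3.3.** *Let $G$ be connected and $R\le(K-2)\sigma$. Then every relation of length $R+1$ that does not move $\mathbf C$ is trivial.*

*Proof.* Since $\mathbf 1\in U$, we may absorb each $\mathbf g_r\in\mathbb L\mathbf c_r$ into $\mathbf x_r$ and assume $\mathbf g_r=\mathbf 0$. Suppose that the relation is nontrivial. Then the $\mathbf c_r$ are dependent, so $R+1>K$. Let $D$ be the union of the supports of the $\mathbf x_r$. The relation is a motion for $D$, and Proposition 3.2 gives
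$$(K-2)|D|<R\rho(D)\le R|D|/\sigma,$$
a contradiction. ∎

### 3.3. Sufficient conditions for the local recovery of one factor matrix

We now bound the size of a pattern that admits a relation moving $\mathbf C$. By symmetry we may assume that $\mathbf g_1\notin\mathbb L\mathbf c_1$ in such a relation.

Applying the operators (3.4) to (2.1) shows that, if $(\mathbf x_r,\mathbf g_r)_r$ is a relation, then so are
$$(\partial_u\mathbf x_r,\ \partial_u\mathbf g_r)_r\qquad\text{and}\qquad(\partial_{\mathbf M}\mathbf x_r,\ \partial_{\mathbf M}\mathbf g_r-\mathbf M\mathbf g_r)_r.\tag{3.5}$$
Here $\mathbf M\in\mathbb L^{K\times K}$ is arbitrary.

For $S\subseteq E$, let $X_s^S$ be the space of the vectors $\mathbf 1_S*\mathbf x_1$, taken over all relations of length $s$. It contains $\mathbf 1_S$, because $(\mathbf x_1,\mathbf g_1)=(\mathbf 1,-\mathbf c_1)$ gives a trivial relation. By (3.5) and Lemma 2.5, it is defined over $\mathbb C$ whenever $X_s^S=X_{s+1}^S$.

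**Lemma 3.4.**

*(i) If $(\mathbf x,\mathbf g)$ is the first pair of a relation of length $s$, then $\delta_{\mathbf x,\mathbf g}T_s\subseteq T_s$, and for every $v$,*
$$(\mathbf 1_{E_v}*\mathbf x*\mathbf w_1)\mathbf c_1^T+(\mathbf 1_{E_v}*\mathbf w_1)\mathbf g^T\in T_s .$$

*(ii) Suppose that a relation of length $s$ moves $\mathbf C$, that $X_s^S$ is defined over $\mathbb C$, and that $(\mathbf 1_S*\mathbf w_1)\mathbf h^T\in T_s$ for all $\mathbf h$. Then $\mathbb L^{S\times K}\subseteq T_s$.*

*Proof.* (i) The first bracket of (2.1) lies in $\sum_{r=2}^sT(\mathbf w_r,\mathbf c_r)$, which is stable under every $\delta_{\mathbf y,\mathbf h}$. We differentiate the bracket and discard the part containing derivatives of $\mathbf x$ and $\mathbf g$, which lies in $T(\mathbf w_1,\mathbf c_1)$. This gives
$$(\mathbf x*\mathbf y*\mathbf w_1)\mathbf c_1^T+(\mathbf x*\mathbf w_1)\mathbf h^T+(\mathbf y*\mathbf w_1)\mathbf g^T\in T_s$$
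for all $\mathbf y\in U$ and $\mathbf h\in\mathbb L^K$. The choice $(\mathbf y,\mathbf h)=(\mathbf 1_{E_v},\mathbf 0)$ is the second assertion. For constant $\mathbf y$ and $\mathbf h$, the same expression is the derivative of $(\mathbf y*\mathbf w_1)\mathbf c_1^T+\mathbf w_1\mathbf h^T$ under $\delta_{\mathbf x,\mathbf g}$. This proves the first assertion.

(ii) Let $\Theta$ be the space of all $\boldsymbol\theta\in\mathbb C^S$ with $(\boldsymbol\theta*\mathbf w_1)\mathbf h^T\in T_s$ for every $\mathbf h\in\mathbb C^K$. It contains $\mathbf 1_S$. By (i), it is closed under multiplication by a constant basis of $X_s^S$. So it contains $\mathbf 1_Q$ for every class $Q$ of edges on which this basis agrees. By symmetry, $(\mathbf 1_Q*\mathbf w_r)\mathbf h^T\in T_s$ for all $r\le s$ and all $\mathbf h$.

Take a relation with $\mathbf g_1\notin\mathbb L\mathbf c_1$. As in Proposition 3.2, each $\mathbf x_r$ takes a single value $\lambda_r$ on $Q$. The rows $Q$ of (2.1) read
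$$\sum_r(\mathbf 1_Q*\mathbf w_r)(\lambda_r\mathbf c_r+\mathbf g_r)^T=\mathbf 0,\qquad\lambda_1\mathbf c_1+\mathbf g_1\ne\mathbf 0 .$$
Hence the vectors $\mathbf 1_Q*\mathbf w_r$ are dependent. Every square minor of the $Q\times s$ matrix that they form is nonzero, since its expansion consists of distinct monomials. So these vectors span $\mathbb L^Q$, and $\mathbb L^{Q\times K}\subseteq T_s$. ∎

The first criterion is useful when the pattern is dense.

**Proposition 3.5.** *Let $G$ be connected, $n\ge4$, $K\ge3$ and $m=\min\{K-1,n-2\}$. If a relation of length $R+1$ moves $\mathbf C$, then*
$$R(n+K-2)>(K-2)\beta-\binom m2 .$$

*Proof.* Put $N=R+1$. The relation is nontrivial, so
$$\dim T_N\le N(n+K-2)-1.\tag{3.6}$$
We bound the increments $\dim T_{s+1}-\dim T_s$, for $s=N+j$ and $j\ge0$, in two ways.

**The bound with $m=n-2$.** Take $S=E$. The last hypothesis of Lemma 3.4(ii) then holds automatically. So $T_s$ is the whole space if $X_s^E=X_{s+1}^E$, and also if $X_s^E=\mathbb L\mathbf 1$. Consequently, if $T_{N+j}$ is not the whole space, then
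$$j+3\le\dim X^E_{N+j+1}\le n-1 .$$
In that case symmetry gives $\dim(T_s\cap T(\mathbf w_{s+1},\mathbf c_{s+1}))\ge j+2$. The increment is thus at most $K+n-4-j$ for $0\le j\le n-4$, and it is zero afterwards. Adding the increments to (3.6) gives
$$KF\le N(n+K-2)-1+K(n-3)+\binom{n-3}2 .$$
This rearranges to $R(n+K-2)\ge K(\beta+1)-\binom{n-2}2$, which is stronger than required.

**The bound with $m=K-1$.** Let $S=E_v$ or $S=\emptyset$, and put
$$L_s^S=\{(\mathbf 1_S*\mathbf x_1,\mathbf g_1)\}+\mathbb L(\mathbf 1_S,\mathbf 0)\subseteq\mathbb L^S\times\mathbb L^K,$$
where the pairs are taken over all relations of length $s$.

Suppose that $L_s^S=L_{s+1}^S$ for some $s\ge N$. By Lemma 2.5, this space has a basis over $\mathbb L_1$. Some basis vector $(\mathbf x,\mathbf g)$ has $\mathbf g\notin\mathbb L\mathbf c_1$. Given $\mathbf h\in\mathbb C^K$, choose $\mathbf M$ with $\mathbf M\mathbf c_1=\mathbf 0$ and $\mathbf M\mathbf g=-\mathbf h$. Then $\partial_{\mathbf M}$ annihilates $\mathbb L_1$, and (3.5) gives $(\mathbf 0,\mathbf h)\in L_s^S$.

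For $S=\emptyset$, this says that the space $\Gamma_s$ of all $\mathbf g_1$ grows strictly until it equals $\mathbb L^K$. Since $\dim\Gamma_N\ge2$,
$$\dim\Gamma_{N+j+1}\ge\min\{K,j+3\}.\tag{3.7}$$

For $S=E_v$, it gives a relation in which $\mathbf g_1=\mathbf h$ and $\mathbf x_1$ is constant on $S$. Lemma 3.4(i) then yields $(\mathbf 1_S*\mathbf w_1)\mathbf h^T\in T_s$. The first projection of $L_s^S$ is $X_s^S$, so $X_s^S=X_{s+1}^S$. By Lemma 3.4(ii), $\mathbb L^{S\times K}\subseteq T_s$. Now $3\le\dim L_s^S\le d_v+K$ for $s\ge N$, so the chain has a stationary step at some $s\le N+d_v+K-3$. Therefore
$$\mathbb L^{E_v\times K}\subseteq T_{N+j}\qquad\text{for }j\ge d_v+K-3.\tag{3.8}$$

We split each increment at $T'=T_s+(U*\mathbf w_{s+1})\mathbf c_{s+1}^T$.

- For $0\le j\le K-3$, we use $\dim(T'/T_s)\le n-1$.
- For $j\ge K-2$, (3.8) bounds $\dim(T'/T_s)$ by the number of vertices with $j\le d_v+K-4$. These numbers add up to $\sum_v(d_v-1)=2F-n$.
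- The space $T_{s+1}/T'$ is the image of $\mathbf g\mapsto\mathbf w_{s+1}\mathbf g^T$. By symmetry the kernel has the dimension of $\Gamma_{s+1}$. By (3.7), the dimensions of these images add up to at most $\binom{K-2}2$.

With (3.6) we obtain
$$KF\le N(n+K-2)-1+(K-2)(n-1)+2F-n+\binom{K-2}2 .$$
This rearranges to $(K-2)\beta\le R(n+K-2)+\binom{K-1}2-1$. ∎

The second criterion is useful when the pattern is large and sparse. The idea is to delete a few vertices, after which the possible moves of $\mathbf C$ no longer depend on $\mathbf A$ and $\mathbf B$.

**Proposition 3.6.** *Let $K\ge3$ and $R\ge K-1$. If a relation of length $R+1$ moves $\mathbf C$, then*
$$R(n-1)>(K-3)\big(F-(R+1)K\Delta\big).$$

*Proof.* Put $N=R+1$. We may assume that $F>NK\Delta$.

**Deleting vertices.** For $W\subseteq V$, let $H(W)\subseteq(\mathbb L^K)^N$ be the space of all tuples $(\mathbf g_1,\dots,\mathbf g_N)$ for which (2.1) can be solved on the rows indexed by the edges of $G-W$. This space increases with $W$ and has dimension at most $NK$.

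Start with $W=\emptyset$, and add one vertex at a time as long as some vertex enlarges $H(W)$. The process ends with $|W|\le NK$ and
$$H(W\cup\{v\})=H(W)\qquad\text{for all }v\in V.$$
The equations defining $H(W\cup\{v\})$ do not involve the variables $z_{vr}$. Hence the echelon basis of $H(W)$ involves no vertex variable at all. Since $H(W)\supseteq H(\emptyset)$, some basis vector $(\mathbf g_1,\dots,\mathbf g_N)$ has $\mathbf g_1\notin\mathbb L\mathbf c_1$. Its entries lie in $\mathbb C(\mathbf c_1,\dots,\mathbf c_N)$.

From now on we work on $G-W$. Its edge set $E'$ satisfies $|E'|\ge F-NK\Delta>0$, and we write $U'$ for its space $U$.

**Removing the first term.** For $\mathbf h\in\mathbb L^K$, define $\bar{\mathbf h}\in\mathbb L^{K-1}$ by $\bar h_k=h_k-c_{k1}h_K/c_{K1}$. This linear map has kernel $\mathbb L\mathbf c_1$, so $\bar{\mathbf g}_1\ne\mathbf 0$. Applying it to the rows of (2.1) gives
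$$\mathbf w_1\bar{\mathbf g}_1^T+\sum_{r=2}^N\mathbf w_r\bar{\mathbf g}_r^T\ \in\ \bar P:=\sum_{r=2}^N(U'*\mathbf w_r)\bar{\mathbf c}_r^T .$$
For $f=uv\in E'$, apply $\partial_{u,1}\partial_{v,1}$. This operator preserves $\bar P$ and annihilates the sum over $r\ge2$ on the left. Hence
$$\mathbf e_f\bar{\mathbf g}_1^T\in\bar P\qquad\text{for all }f\in E'.\tag{3.9}$$

The entries of $\bar{\mathbf c}_2,\dots,\bar{\mathbf c}_N$, together with $\mathbf c_1$ and $c_{K2},\dots,c_{KN}$, are algebraically independent generators of $\mathbb C(\mathbf c_1,\dots,\mathbf c_N)$. In these coordinates, the linear equations of $\bar P$ do not involve $\mathbf c_1,c_{K2},\dots,c_{KN}$. We may therefore specialize the latter variables to generic complex numbers. Then (3.9) holds for a nonzero vector with entries in $\mathbb C(\bar{\mathbf c}_2,\dots,\bar{\mathbf c}_N)$.

**Applying Proposition 3.2.** We are now in the setting of Section 3.2, with $K-1$ slices, the $R\ge K-1$ terms $2,\dots,N$, and $D=E'$. By (3.9), $\Lambda_R\neq\{\mathbf 0\}$. Writing $\mathbf e_f\bar{\mathbf g}_1^T$ as an element of $\bar P$ gives a motion in which some vector is nonzero at $f$. Proposition 3.2 yields
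$$(K-3)|E'|<(R-1)\dim U'\le R(n-1).\qquad∎$$

### 3.4. Sufficient condition for the recovery of the overall CPD

**Theorem 3.7.** *Let $G$ be connected, let $K\ge3$, and suppose that*
$$R\le(K-2)\sigma.\tag{3.10}$$
*Suppose also that some connected subgraph of $G$, with $n'$ vertices, $F'\ge1$ edges and maximal degree $\Delta'$, satisfies one of the following conditions.*

*(a) With $m=\min\{K-1,n'-2\}$,*
$$R(n'+K-2)\le(K-2)(F'-n'+1)-\binom m2 .$$

*(b) $R\ge K-1$ and*
$$R(n'-1)\le(K-3)\big(F'-(R+1)K\Delta'\big).$$

*Then, for generic complex factor matrices, $\mathcal X$ has rank $R$, its CPD is unique, and its rank-1 terms are determined by the observed fibers.*

*Proof.* A relation on $G$ restricts to a relation on the subgraph with the same vectors $\mathbf g_r$. Condition (a) forces the subgraph to contain a cycle, so $n'\ge4$. Condition (b) forces $F'>\Delta'$, so $n'\ge3$. By Proposition 3.5 or Proposition 3.6, no relation of length $R+1$ moves $\mathbf C$. By Corollary 3.3, all relations of this length are trivial. Corollary 2.3 completes the proof. ∎

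The first consequence holds for all connected patterns.

**Corollary 3.8.** *Let $G$ be connected and $K\ge3$. No rank $R>R_0$ is recoverable, and every rank*
$$R\le\Big(1-\frac2K\Big)\Big(1-\frac3{2\sigma}\Big)R_0$$
*is recoverable.*

*Proof.* The first statement is Proposition 3.1. In the second, (3.10) follows from $R_0\le K\sigma$. Since $F/\sigma\ge n-1$ and $m(m-1)\le(n-2)(K-2)$,
$$R(n+K-2)\le(K-2)\Big(F-\frac32(n-1)\Big)\le(K-2)\beta-\binom m2 .$$
So (a) holds for $G$ itself. ∎

The second consequence removes the loss in $1/\sigma$. A *$q\times q$ grid* is a set of $q$ rows and $q$ columns whose $q^2$ fibers are all observed.

**Corollary 3.9.** *Let $G$ be connected and $K\ge3$. The rank $R$ is not recoverable if $K<R/\sigma$. It is recoverable in each of the following cases.*

*(i) $K\ge R/\sigma+2$, and the pattern contains a $q\times q$ grid with $q\ge\frac{2R}{K-2}+\sqrt R+3$.*

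*(ii) $K\ge R/\sigma+4$ and $F\ge(R+1)K^2\Delta$, and either $R\ge K-1$ or $R\le\beta$.*

*Proof.* The first statement is Proposition 3.1.

(i) For the grid, $\binom m2\le(K-2)(q-1)$. So the right-hand side of (a) is at least
$$(K-2)q(q-3)\ge(K-2)\Big(\frac{2Rq}{K-2}+R\Big)=R(2q+K-2).$$

(ii) If $R<K-1$, then $R\le\beta$ and Proposition 2.4 applies. Otherwise (b) holds for $G$, because
$$(K-3)\big(F-(R+1)K\Delta\big)\ge(K-3)\Big(1-\frac1K\Big)F\ge(K-4)\sigma(n-1)\ge R(n-1).\qquad∎$$

## 4. Illustrations

**A pattern without observed $2\times2\times K$ subtensors.** Let $G$ be the incidence graph of the projective plane over the field with 31 elements, and let $K=100$. Then $I=J=993$, $F=31776$ and $\beta=29791$, so about 3.2 percent of the fibers are observed. The graph is edge-transitive, so $\sigma=31776/1985$. Theorem 3.7(a) shows that every $R\le1398$ is recoverable. By Proposition 3.1, no $R>1524$ is.

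Since $G$ has no 4-cycle, [15, Theorem 3.6] covers only $R=1$, and [10, Theorem 4] does not apply. Any condition that requires $\mathbf C$ to have full column rank stops at $R=100$. The example also shows that the condition on $2\times2$ minors, stated as necessary and sufficient in [15, Proposition 3.2 and Theorem 3.5], is not necessary in general. Here it fails for every $R\ge2$.

**Three fibers per row and column.** Let $G$ be any 3-regular, 3-edge-connected bipartite graph, with $K\ge10$ and $n\ge3K^3$. Then $\frac32\le\sigma\le\frac{3n}{2(n-1)}$. By Corollary 3.9, the largest recoverable rank lies between
$$\lfloor3K/2\rfloor-6\qquad\text{and}\qquad\lfloor3K/2\rfloor .$$
This holds whatever the girth of $G$.

**Both losses in Corollary 3.8 are needed.** Let all fibers be observed, fix $I$ and $K$, and let $J\to\infty$. Then $\sigma=IJ/(I+J-1)\to I$ and $R_0\to IK$. Proposition 3.1, with the second and third modes interchanged, gives $R\le(I-1)(K-1)+1$. The ratio of this bound to $R_0$ tends to
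$$\Big(1-\frac1K\Big)\Big(1-\frac1I\Big)+\frac1{IK}.$$
Losses of order $1/K$ and $1/\sigma$ therefore occur. For fixed $I\ge2$, the same example shows that the number of slices needed can exceed $R/\sigma$ by an arbitrarily large amount. Some hypothesis such as (a) or (b) is thus indispensable in Theorem 3.7.

**The constant in (3.10).** In the same complete pattern, take $R=(K-1)I+2$. Since $I+(R-1)>IK$, there is a nontrivial dependence
$$\mathbf u\mathbf c_1^T+\sum_{r\ge2}\mu_r\mathbf a_r\mathbf c_r^T=\mathbf 0 .$$
Its outer product with $\mathbf b_1$ is a nontrivial relation with all $\mathbf g_r=\mathbf 0$.

Now attach a large grid to the pattern at a single vertex. The relation persists when the $\mathbf x_r$ are extended by zero. The strength is the minimum of the two strengths and is therefore unchanged, and condition (a) holds. Letting $J$ and then $I$ grow shows that $K-2$ in (3.10) cannot be replaced by $K-\gamma$ for any $\gamma<1$.

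## 5. Conclusion

For generic factors and $K\ge3$, the strength of a connected sampling graph and the parameter count determine the largest recoverable rank up to a relative error $O(1/K+1/\sigma)$. This order is optimal. For the two classes of patterns in Corollary 3.9, the strength alone determines the number of slices needed to within two and four, respectively. Full column rank of a factor matrix is never required, and condition (b) and Corollary 3.8 require no fully observed grid.

We have not decided whether $K-2$ can be replaced by $K-1$ in (3.10). The case $K=2$, and efficient computation at the ranks obtained here, are also not addressed.
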